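# A Square-Root Law for Low-Delay MACs: The Price of Decentralized Scheduling with Busy/Idle Minislots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ collocated queues with independent Bernoulli arrivals on a slotted collision channel. Each slot begins with $K$ minislots, in which all nodes sense without error whether the channel is busy. How close can a decentralized MAC stay to the mean delay of the centralized scheduler at all loads?

The answer depends on the number $M$ of busy/idle patterns that the minislots can show: $M=K+1$ with ordinary carrier sensing, and $M=2^K$ with busy tones. For $M\ge2$, and with shared randomness allowed, we prove that the best worst-case ratio of the two mean delays is
$$1+\Theta\big((N-M)^+/M^2\big).$$
Thus order $\sqrt N$ carrier sensing minislots, or $\frac12\log_2N\pm O(1)$ busy-tone minislots, are necessary and sufficient for a bounded ratio. The upper bound is attained by a simple hybrid of polling and contention that does not know the arrival rates, which may be unequal. The lower bound holds for every protocol in the model, even one that knows the rates and puts arbitrary information in packet headers.

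For equal rates and load at least $1/2$, we also find a phase transition at load $1-\Theta(1/M)$. Below it the optimal delay is bounded independently of $N$, and above it the delay grows at least linearly in $N$.

## I. Introduction

Wireless access networks for the Internet of Things need medium access control (MAC) that is decentralized and has low delay. Contention serves light traffic quickly but loses capacity to collisions. Polling uses the full capacity but spends time on empty queues. Hybrid protocols such as ZMAC [2] try to combine their advantages by using a few channel sensing *minislots* at the start of each slot.

Mohan, Chattopadhyay, Vatsa and Kumar [1] set a precise target for such protocols: the mean delay of a centralized scheduler that sees every queue. For equal arrival rates and one minislot, they showed that cyclic exhaustive service is the best polling policy. Their protocol QZMAC adds further polling and contention minislots, and comes close to the target in simulations with 10 and 30 nodes. They left open both the problem with several minislots and the joint optimization of polling and contention. Behind these lies a more basic question: *how many minislots does any protocol need in order to follow the centralized delay curve at every load?*

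Classical protocols meet the target exactly by giving each node its own priority. This takes about $N$ carrier sensing minislots [3], or $\lceil\log_2N\rceil$ busy-tone minislots with binary countdown [4]. With fewer minislots, the collision probability of a single contention has been optimized in [5] and [6]. Those optimizations do not constrain protocols that use node identities or accumulate information across slots. DQRAP [7] approaches centralized delay with very few minislots, but it must detect collisions within a minislot, which busy/idle sensing cannot do.

Without minislots, constant delay is possible at loads below $1/e$ [8], and delay at most $2N/(1-\rho)$ is possible at every load $\rho<1$ [9]. An $\Omega(N)$ delay bound at high load is known for acknowledgement-based protocols [10]. The capacity bounds of [11] and [12] concern an infinite population. To our knowledge, no matching bounds on the trade-off between delay and minislots were known.

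### A. Our Contributions

The model, described in Sec. II, includes the slot structure of [1] as well as busy-tone signalling.

- We determine, up to absolute constants, the smallest worst-case relative excess over centralized delay, for all $N\ge2$ and $M\ge2$ (Thm. 1).
- We give a protocol, RankMAC, that attains this order for every arrival rate vector in the capacity region (Sec. IV). It uses shared randomness, but no rate estimates and no headers.
- For equal rates and load at least $1/2$, we prove an inequality between delay and wasted slots that every protocol must obey (Thm. 2). This is the main technical result.
- For the same traffic, we locate the load at which the optimal delay becomes linear in $N$, up to a constant factor in $1-\rho$. With at least two busy-tone minislots, we find the order of the optimal delay on both sides (Sec. VI).

## II. Slot Structure and Queueing Processes

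There are $N\ge2$ nodes and slots $t=0,1,\dots$. At the start of slot $t$, Node $i$ receives $A_i(t)\sim\text{Bernoulli}(\lambda_i)$ packets, independently over nodes and slots. Let $D_i(t)$ indicate a departure from Node $i$ in slot $t$. Then
$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t+1),\qquad Q_i(0)=A_i(0).$$
We write $A,D,Q$ for the sums over nodes. The load is $\rho=\sum_i\lambda_i\in(0,1)$, and $\epsilon=1-\rho$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

**Minislots.** A slot consists of $K$ minislots followed by a data portion. In a minislot each node either signals or stays silent, and all nodes learn whether anyone signalled. In a *$(K,b)$ frame*, where $0\le b\le K$, the remaining minislots of a slot become unusable once $b$ have been busy. The possible *patterns* are the binary strings of length $K$ with at most $b$ ones, and their number is
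$$M=\sum_{j=0}^b\binom Kj\ \ge 2^b .$$
Ordinary carrier sensing, as in ZMAC and QZMAC, has $b=1$ and $M=K+1$. Busy tones have $b=K$ and $M=2^K$. If $M(u)$ counts the patterns that begin with $u$, then
$$M(u1)\le M(u)/2, \tag{1}$$
since changing a one into a zero preserves the constraint.

**Protocols.** In the data portion any node may transmit a packet or a dummy. All nodes learn whether there were zero, one or several transmitters. A packet departs if its sender is the sole transmitter. All nodes also learn a sole transmitter's identity, together with an arbitrary header of its choice. These observations and the minislot outcomes form the *public history*.

A protocol specifies each node's actions as arbitrary functions of its identity, its own arrivals so far, the public history, and private and shared random coins. In particular, empty nodes may signal.

**Delay.** For a process $Z$, let $\langle Z\rangle=\limsup_n\frac1n\sum_{t<n}\mathbb EZ(t)$. As in [1], delay is measured in slots through Little's law, so that $W=\langle Q\rangle/\rho$.

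If $W<\infty$, then $\mathbb EQ(n)=o(n)$. Indeed, $Q$ falls by at most one per slot, so $\mathbb EQ(n)\ge\delta n$ would keep $\mathbb EQ$ at least $\delta n/2$ for the next $\delta n/2$ slots. Hence the time average of $\mathbb ED_i(t)$ tends to $\lambda_i$.

**The centralized benchmark.** Let $Q_c(t)\le Q(t)$ be the backlog, under the same arrivals, of a scheduler that serves a packet whenever one is present. Squaring its recursion in steady state gives its delay:
$$W_c=\frac12+\frac{\sum_i\lambda_i(1-\lambda_i)}{2\rho\epsilon}\ \ge1. \tag{2}$$
With equal rates, $1/(4\epsilon)\le W_c\le1/\epsilon$.

## III. The Price of Decentralization

For a given $N$ and frame, define
$$\Gamma=\inf_{\text{protocols}}\ \sup_{\boldsymbol\lambda:\,0<\rho<1}\ \frac{W}{W_c}.$$

**Theorem 1.** For every $N\ge2$ and every frame with $M\ge2$,
$$1+c\,\frac{(N-M)^+}{M^2}\ \le\ \Gamma\ \le\ 1+C\,\frac{(N-M)^+}{M^2}.$$
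The lower bound holds at a vector of equal rates that depends only on $N$ and $M$, even for protocols designed for that vector.

**Implication for frame design.** As $N$ grows, $\Gamma$ stays bounded if and only if $M=\Omega(\sqrt N)$, and $\Gamma\to1$ if and only if $M/\sqrt N\to\infty$. With any fixed frame, the closeness to centralized delay seen in [1] cannot persist at all loads. On the other hand, slightly more than half the minislots of binary countdown recover asymptotically all of its performance.

The lower bound rests on the following inequality.

**Theorem 2.** There is an absolute constant $c_0\in(0,1)$ such that, for equal rates with $\rho\ge1/2$, every protocol on every frame (including $K=0$) satisfies
$$\frac WN+\min\{\epsilon,\ \epsilon^2(W-W_c)\}\ \ge\ \frac{c_0}{M}. \tag{3}$$

Both halves of Thm. 1 use a form of the work decomposition principle [13]. We prove it without assuming stationarity.

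**Lemma 3.** For every protocol and every integer $m\ge1$,
$$\langle\min(Q,m)(1-D)\rangle\le\rho\epsilon\,(W-W_c)\le\langle Q(1-D)\rangle .$$

*Proof.* Let $\tau_t(q)$ be the least $u\ge0$ with $q+\sum_{s=t+1}^{t+u}(A(s)-1)=0$. It increases with $q$, has mean $q/\epsilon$, and is independent of everything up to the end of slot $t$.

Consider the system that uses the protocol's departures through slot $t$ and is work conserving afterwards. Compare it with the corresponding system for $t-1$. If $D(t)=1$, the two agree. Otherwise the former has one extra packet in exactly the next $\tau_t(Q(t))$ slots. Telescoping gives
$$\sum_{s\le n}\big(Q(s)-Q_c(s)\big)=\sum_{t<n}(1-D(t))\min\{\tau_t(Q(t)),\,n-t\}.$$
The upper bound follows on taking expectations. For the lower bound, the minimum is at least
$$\tau_t(\min(Q(t),m))-\big(\tau_t(m)-(n-t)\big)^+,$$
and the subtracted terms have total expectation $o(n)$. ∎

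## IV. Protocol Design

### A. Bidding with Minislots

List the patterns in decreasing lexicographic order and call them *levels* $0,\dots,M-1$. To *bid* a level, a node signals at the ones of its pattern, and withdraws if it hears a signal at one of its zeros. This is binary countdown [4]. Exactly the nodes with the lowest bid survive, and they transmit in the data portion. When $b=1$, bidding level $l$ amounts to backing off for $l$ minislots.

If $N\le M$, give each node its own level and let every nonempty node bid. Then $W=W_c$, which proves Thm. 1 in this case. For the rest of this section, let $N>M\ge2$.

### B. The RankMAC Protocol

Fix integers $0=r_0<r_1<\dots<r_\ell$, where $\ell\le M-1$.

> **Protocol 1: RankMAC** (run in every slot)
>
> 1. A fresh, shared, uniformly random permutation assigns the ranks $1,\dots,N$ to the nodes.
> 2. The *incumbent* is the node, if any, that delivered a packet in the previous slot. If nonempty, it bids level 0.
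> 3. Every other nonempty node bids level $l$ if its rank lies in $(r_{l-1},r_l]$. It stays silent if its rank exceeds $r_\ell$.

Priority for the incumbent is taken from [1], [3], and random priority orders from [3]. Nonuniform contention levels appear in [5], [6]. What we need is one choice of levels whose failure odds decay as $1/k$ for *every* number $k$ of contenders.

**Lemma 4.** Suppose $k\ge1$ nodes are nonempty and none of them is the incumbent. Let $s_k$ be the probability of a departure. The $r_l$ can be chosen so that, for all $k$,
$$\frac{1-s_k}{s_k}\le\frac\kappa k \tag{4}$$
with $\kappa=6N/\lfloor M/2\rfloor^2$. They can also be chosen so that (4) holds with $\kappa\le C(N-M)/M^2$.

*Proof.* Let $h=\lfloor M/2\rfloor$, $r=h^2$ and $\ell=2h-1$. Set
$$r_l=l\quad(l\le h),\qquad r_l=\Big\lceil\frac{r}{2h-l}\Big\rceil\quad(h<l\le\ell),$$
so that $r_\ell=r$. Let $R_1<R_2<\cdots$ be the ranks of the nonempty nodes, and let $p=\mathbb P(R_1\le r)$. Since $1-p\le e^{-rk/N}\le1/(1+rk/N)$, we have $1-p\le pN/(rk)$.

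A collision requires $k\ge2$ and $h<R_2\le r$. Given $R_2=y$, the rank $R_1$ is uniform on $\{1,\dots,y-1\}$. Let $y\in(r_{l-1},r_l]$ with $l>h$, and put $j=2h-l\ge1$. Then $r_{l-1}\ge r/(j+1)$ and $y-1\le r/j$. So the conditional collision probability is
$$1-\frac{r_{l-1}}{y-1}\le\frac1{j+1}\le\min\Big\{\frac12,\frac yr\Big\}.$$
The first bound gives $s_k\ge p/2$. For the second, note that $\mathbb E[R_2;R_2\le r]\le p\,\mathbb ER_2$ and $\mathbb ER_2=2(N+1)/(k+1)\le2N/k$. The collision probability is therefore at most $2pN/(rk)$. Hence $1-s_k\le3pN/(rk)$, which proves the first claim.

Let $m=M-1$. If $N\ge3m/2$, then $N\le3(N-m)\le6(N-M)$, and the second claim follows from the first.

Otherwise, give each of the first $2m-N>N/3$ ranks its own level, and group the remaining ranks into $N-m$ consecutive pairs. Now $s_1=1$ and $s_k\ge1/3$. For $k\ge2$, a failure means that $(R_1,R_2)$ is one of the pairs $(y-1,y)$. Since $y\ge N/3+2$, each pair has probability
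$$\frac{\binom{N-y}{k-2}}{\binom Nk}\le\frac{k(k-1)}{N(N-1)}\Big(\frac23\Big)^{k-2}.$$
The sequence $k^3(2/3)^k$ is bounded and $N-m\le2(N-M)$, so the second claim follows. ∎

In the language of [1], the first choice spends half the levels on polling single nodes. It spends the other half on contention among groups of growing size.

### C. Mean Delay of RankMAC

**Theorem 5.** If (4) holds, then for every rate vector with $0<\rho<1$, RankMAC satisfies
$$W\le W_c+\kappa\,(2W_c-1).$$

*Proof.* Call $t$ a *contention slot* if $Q(t)>0$ and there is no nonempty incumbent. In all other slots, $Q(t)(1-D(t))=0$. Let $Y(t)=Q_i(t)$ if $t$ is a contention slot won by Node $i$, and let $Y(t)=0$ otherwise.

Condition on the past and on the queue lengths in a contention slot with $k$ nonempty nodes. By symmetry, each of them wins with probability $s_k/k$. So $Y(t)$ has conditional mean $s_kQ(t)/k$, while $Q(t)(1-D(t))$ has conditional mean $(1-s_k)Q(t)$. By (4) and Lemma 3,
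$$\rho\epsilon\,(W-W_c)\le\kappa\langle Y\rangle .$$

A winner keeps the channel until it is empty, so no packet is counted in $Y$ twice. Hence $\langle Y\rangle\le\rho$, and $W<\infty$. Moreover, a packet that arrives at the incumbent is never counted. Since $A_i(t)$ is independent of $D_i(t-1)$, whose mean has time average $\lambda_i$, we get from (2) that
$$\langle Y\rangle\le\sum_i\lambda_i(1-\lambda_i)=\rho\epsilon\,(2W_c-1).\qquad∎$$

Lemma 4 and Thm. 5 prove the upper bound in Thm. 1.

## V. A Delay Lower Bound for All Protocols

The idea behind Thm. 2 is as follows. Before each data portion, a protocol implicitly selects the arrival histories that would make a node transmit. If collisions are rare and delays are short, this set has small probability. Finding packets in such small sets requires information, and a slot supplies only about $\ln M$ of it.

Counting information in this way goes back to Pippenger [11], and the use of an informed observer to Molle [12]. The difficulty here is that empty nodes can signal, nodes have identities and memory, and headers are unlimited. The observer below is designed to handle all three.

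### A. A Window and an Observer

Let all rates equal $\lambda=\rho/N$, with $\rho\ge1/2$, and fix a protocol with $W<\infty$. Put
$$\eta=\min\{\epsilon,\epsilon^2(W-W_c)\},\qquad\gamma=\frac WN+\eta,\qquad L=\ln\frac1\gamma .$$
If $L<\max\{1,\ln M\}$, then $\gamma\ge1/(eM)$ and we are done. So assume $L\ge\max\{1,\ln M\}$, and set $T=\lceil WL\rceil$. Then
$$\lambda T\le2\gamma L,\qquad b+3\le5L,\qquad W\le T/L. \tag{5}$$

Choose a window of $T$ consecutive slots whose first slot is uniform on $\{0,\dots,n-1\}$, independently of everything else. Renumber its slots $1,\dots,T$. We let $n\to\infty$ with all other parameters fixed, and omit additive terms that vanish in this limit. Let $g_t=\min\{1,\epsilon Q(t)\}$.

**Lemma 6.** For each slot $t$ of the window:

- (a) $\mathbb EQ(t)\le W$;
- (b) $\mathbb E[g_t(1-D(t))]\le\eta$;
- (c) $\mathbb P(Q(t)>0)\le\rho+\sqrt\eta$;
- (d) $\mathbb E[\ln(1/g_t);\,Q(t)>0]\le5$.

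*Proof.* Part (a) follows from the definition of $W$. Part (b) follows from $\mathbb E[1-D(t)]=\epsilon$ and from Lemma 3 with $m=\lceil1/\epsilon\rceil$.

For (c), let $w=\mathbb P(Q(t)>0,D(t)=0)$. Then $w\le\epsilon$, and $\epsilon w\le\eta$ by (b). Hence $w^2\le\eta$.

For (d), the stationary $Q_c$ is distributed as $S+A$, where $S$ is the maximum of a random walk with steps $A-1$, independent of the added $A$. Since $\mathbb P(Q_c=0)=\epsilon$, the strong Markov property gives
$$\mathbb P(S=j)\le\mathbb P(S=0)=\frac{\epsilon}{(1-\lambda)^N}\le4\epsilon .$$
So $\mathbb P(Q_c=j)\le4\epsilon$ for all $j$. When $Q(t)>0$ we have $Q(t)\ge\max\{1,Q_c(t)\}$. The expectation in (d) is thus at most $\epsilon\ln(1/\epsilon)+4\int_0^1\ln(1/x)\,dx\le5$. ∎

Now condition on the position of the window, on all coins, and on all earlier arrivals. We argue under this conditioning, and average over it whenever we use Lemma 6.

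The *input* $X_i\in\{0,1\}^T$ lists the arrivals to Node $i$ in the window. The inputs are independent, with a common product law $\nu$. Each action of Node $i$ is a deterministic, causal function of $X_i$ and the public history. We extend this function arbitrarily to impossible arguments.

Let $a(y)$ be the position of the first one in $y$, with $a(0)=\infty$. Node $i$ is *awake* in slot $t$ if $a(X_i)\le t$, and *dormant* otherwise. Its *default action* is the one it would take with input $0$. Dormant nodes take their default actions, and these can be computed from the public history.

An observer sees the public history and may *open* a node, thereby learning its whole input. This has no effect on the protocol. All nodes start *closed*, and opened nodes stay open. In each slot the observer acts as follows.

1. Before each usable minislot, it opens, in index order, the closed nodes whose default action is to signal. It stops once it has opened a dormant node, or when none is left.
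2. Before the data portion, it does the same for closed nodes whose default action is to transmit, but stops after two dormant nodes.
3. If the data portion has a sole transmitter and that node is closed, it opens that node.

Two facts follow directly.

**(O1)** If a node is closed and dormant after Step 1 and it signals, then another node also signals. If it is closed and dormant after Step 2 and it transmits, then two other nodes also transmit. In particular, a node opened in Step 3 is awake.

**(O2)** A node that is closed at the start of slot $t$ has had no departure in the window, so it is nonempty if it is awake. Let $d_i$ count the slots in which Node $i$ is awake and starts closed. Then $\sum_id_i\le\sum_tQ(t)$.

Call the opening of an awake node a *discovery*, and let $Z$ be the number of discoveries.

**Lemma 7.** $L\,\mathbb EZ\ge T(\rho L-15)$.

*Proof.* The expected number of nonzero inputs is at least $N(\lambda T-\lambda^2T^2)\ge\rho T-\lambda T^2$. A node with nonzero input is discovered unless it is never opened or is opened while dormant. By (O2), at most $Q(T)$ such nodes are never opened.

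A dormant opening in Step 1 forces a busy minislot, so each slot has at most $b+2$ dormant openings. The event that Node $i$ is opened while dormant in slot $t$ does not depend on its later arrivals. Given this event, $X_i\ne0$ has probability at most $\lambda T$. Therefore
$$\mathbb EZ\ge\rho T-(b+3)\lambda T^2-W .$$
By (5), $L\,\mathbb EZ\ge T(\rho L-10\gamma L^3-1)$. Finally, $\gamma L^3=L^3e^{-L}<1.4$. ∎

### B. Successful Transmissions Come from Small Sets

Consider the moment after Step 2 in slot $t$. For each closed Node $i$, define its *cell* $\mathcal C_{t,i}$ as the set of inputs $y$ with $a(y)\le t$ under which the node, given the actual public history,

- would have been silent in every idle minislot of the window so far,
- would have been silent in every earlier data portion of the window that was not a collision, and
- would transmit in the present data portion.

Define
$$w_t(y)=e^{-(t-a(y))/W},\qquad\mu_t=\sum_{i\text{ closed}}\ \sum_{y\in\mathcal C_{t,i}}\nu(y)w_t(y).$$
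Let $I_t$ indicate that Step 3 opens a node in slot $t$. If it opens Node $j$, then $X_j\in\mathcal C_{t,j}$, so $\mu_t>0$.

**Lemma 8.** $\mathbb E\sum_tI_tg_t\mu_t\le2\gamma T$.

*Proof.* We split $\mu_t$ according to whether Node $i$ is awake or dormant in slot $t$.

*Awake nodes.* For fixed $i$, the cells $\mathcal C_{t,i}$ with $I_t=1$ are pairwise disjoint. This is because an input that would transmit in a non-collision slot is excluded from all later cells.

Write $a_i=a(X_i)$. The relevant slots satisfy $a_i\le t<a_i+d_i$. Each finite value of $a(y)$ has $\nu$-probability at most $\lambda$. So inputs with $a(y)\ge a_i$ contribute at most $\lambda d_i$ over all these slots. Inputs with $a(y)<a_i$ contribute at most $\lambda\sum_{k\ge1}e^{-k/W}\le\lambda W$.

Now sum over the nodes with nonzero input, whose expected number is at most $T$. By (O2) and Lemma 6(a), the expected total is at most $2\lambda WT$.

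*Dormant nodes.* Fix $t$ and $i$. Let $X'$ be obtained from $X$ by replacing $X_i$ with an independent $Y\sim\nu$. Suppose that, under $X$, we have $I_t=1$, Node $i$ is closed and dormant after Step 2 of slot $t$, and $Y\in\mathcal C_{t,i}$.

We claim that $X$ and $X'$ produce the same public history up to the data portion of slot $t$. Proceed by induction over minislots and data portions. While the histories agree, all other nodes act identically. By (O1), Node $i$ is not needed to make any minislot busy or to cause any collision. In every other minislot and data portion it is silent under $X$, and it is silent under $X'$ by the definition of the cell. This proves the claim.

Under $X'$, therefore, exactly two nodes transmit in slot $t$, and Node $i$ is one of them. Call this event $F_{t,i}$. Earlier departures are unchanged, and arrivals through slot $t$ have only increased, so $g_t(X')\ge g_t(X)$. Since $X'$ has the same law as $X$,
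$$\mathbb E\big[I_tg_t\,\mathbf 1\{i\text{ closed and dormant}\}\,\nu(\mathcal C_{t,i})\big]\le\mathbb E[g_t\mathbf 1_{F_{t,i}}].$$
We have $\sum_i\mathbf 1_{F_{t,i}}\le2(1-D(t))$ and $w_t\le1$ on cells. By Lemma 6(b), dormant nodes contribute at most $2\eta T$ in expectation.

Adding the two parts and using $\lambda W+\eta\le\gamma$ completes the proof. ∎

### C. The Information in a Slot

Give each discovery a *mass* $\xi$. Set $\xi=\gamma$ for a discovery in Step 1 or 2, and $\xi=\mu_t$ for a discovery in Step 3 of slot $t$.

**Lemma 9.** $\mathbb E\sum_{\text{discoveries}}\ln(1/\xi)\le T(\rho\ln M+7)$.

*Proof.* We write a record of the window as a sequence of weighted symbols. At each point, the preceding symbols will determine the public history, the open nodes with their inputs, and the kind of symbol that comes next. The weights of the possible next symbols will sum to at most one.

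Each slot starts with a bit of weight $1/2$ stating whether $Q(t)=0$. If $Q(t)=0$, then all closed nodes are dormant by (O2), so every action in the slot can be computed. We then record only the input $y$ of each opened node, with weight $\nu(y)$.

If $Q(t)>0$, we record the following as they occur.

- **The input $y$ of a node opened in Step 1 or 2.** Its weight is $\nu(y)/2$ if $a(y)>t$, and $\nu(y)w_t(y)/(4\gamma)$ otherwise. These weights sum to at most one, because $\sum_{a(y)\le t}\nu(y)w_t(y)\le\lambda(W+1)\le2\gamma$.
- **The outcome $\sigma$ of a usable minislot that follows the prefix $u$.** Its weight is $M(u\sigma)/M(u)$. We omit this symbol if Step 1 stopped at a dormant node, since the minislot is then known to be busy.
- **The type of the data portion**, with weight $1/4$. The four types are idle, collision, open sole transmitter and closed sole transmitter.
- **For a closed sole transmitter, its identity $j$ and input $y\in\mathcal C_{t,j}$**, with weight $\nu(y)w_t(y)/\mu_t$.

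Headers need no symbols, since they can be computed once the sender's input is known.

Let $q$ be the product of the weights. Consider the constant factors in a slot with $Q(t)>0$. By (1), the factor $1/2$ of a dormant opening in Step 1 is at least the weight of the omitted minislot symbol. These factors and the recorded minislot weights thus multiply to at least $1/M$. The initial bit, the dormant openings of Step 2 and the type symbol together contribute at least $1/32$. If $B$ counts the slots with $Q(t)>0$, then
$$q\ \ge\ 32^{-T}M^{-B}\prod_{i\text{ opened}}\nu(X_i)\prod_{i\text{ discovered}}\frac{e^{-d_i/W}}{4\xi_i}.$$

Let $P$ be the true probability of the realized record. A record fixes the inputs of the nodes it opens, so $P\le\prod_{i\text{ opened}}\nu(X_i)$. The weights of all records sum to at most one, so Jensen's inequality gives $\mathbb E\ln(q/P)\le0$. Consequently,
$$\mathbb E\sum\ln\frac1\xi\le T\ln32+\mathbb E[B]\ln M+\mathbb E[Z]\ln4+\frac1W\,\mathbb E\sum_id_i .$$
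Now use $\mathbb EZ\le T$, $\mathbb E\sum_id_i\le TW$, Lemma 6(c), and $\sqrt\eta\,\ln M\le Le^{-L/2}\le1$. ∎

### D. Completing the Proofs

*Proof of Thm. 2.* A discovery in Step 1 or 2 has $\ln(1/\xi)=L$. A discovery in Step 3 has $Q(t)>0$, and $\ln x\le x$ gives
$$\ln\frac1{\mu_t}\ \ge\ L-\ln\frac1{g_t}-\frac{g_t\mu_t}{\gamma}.$$
By Lemmas 7, 6(d) and 8,
$$\mathbb E\sum\ln\frac1\xi\ \ge\ T(\rho L-15-5-2).$$
Comparing with Lemma 9 gives $\rho(L-\ln M)\le29$. Since $\rho\ge1/2$, we obtain (3) with $c_0=e^{-58}$. ∎

When $M$ is comparable to $N$, we use a separate bound, proved in Appendix A.

**Lemma 10.** For $N>M$ and equal rates with $\rho=1/2$, every protocol has $W-W_c\ge(N-M)/(8N^2)$.

*Proof of the lower bound in Thm. 1.* Let $N>M$, take equal rates, and write $\Delta=W-W_c$. Then $W/W_c-1\ge\epsilon\Delta$. If $M>c_0N/8$, Lemma 10 gives the result. Otherwise choose
$$\epsilon=\max\Big\{\frac{c_0}{4M},\ \frac{4M}{c_0N}\Big\}\le\frac12 .$$
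Then $W_c/N\le c_0/(4M)$, so (3) gives
$$\frac\Delta N+\min\{\epsilon,\epsilon^2\Delta\}\ge\frac{3c_0}{4M}.$$
If $\epsilon=c_0/(4M)$, then $\Delta\ge c_0N/(2M)$, and so $\epsilon\Delta\ge c_0^2N/(8M^2)$.

If $\epsilon=4M/(c_0N)$, note that $\epsilon^2\ge1/N$, because the two terms in the maximum have product $1/N$. Hence $2\epsilon^2\Delta\ge3c_0/(4M)$, and so $\epsilon\Delta\ge3c_0^2N/(32M^2)$. ∎

*Remark.* We have not optimized $c_0$. Its value here is far too small for numerical design, so our lower bounds should be read as scaling laws.

## VI. Optimal Delay at a Given Load

Thm. 1 concerns the worst load. To show that (3) also gives the right order in very heavy traffic, we use a collision-free protocol based on the group probing of Hayes [14].

**Proposition 11.** With busy tones and $K\ge2$, there is a deterministic protocol with $W\le W_c+4N/M$ for every rate vector with $0<\rho<1$.

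*Proof.* Divide the nodes into $G=\lceil4N/M\rceil$ groups of size at most $2^{K-2}$. Treat the minislots of successive slots as one stream, and keep a pointer to a group.

In a *test*, the members of that group that hold an unannounced packet signal. If the test is idle, the pointer moves cyclically to the next group. If it is busy, $K-2$ further minislots of binary countdown identify one of the signalling nodes. One of its packets becomes *announced* and joins a common list, and the same group is tested again. Each data portion serves the head of the list.

Suppose slot $t\ge G-1$ has no departure. Then the list is empty, so at most $G-1$ announcements were completed in slots $t-G+1,\dots,t$. These, together with at most one unfinished announcement, used at most $(K-1)G$ of the $KG$ minislots. So there were at least $G$ idle tests, including one of every group. Hence every packet that arrived by slot $t-G+1$ has departed.

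By induction on $t$, the number of departures through slot $t$ is at least that of the centralized scheduler through slot $t-G+1$. Thus $Q(t)$ is at most $Q_c(t-G+1)$ plus the arrivals in the last $G-1$ slots. This gives $W\le W_c+G-1$. ∎

**Theorem 12.** Let the rates be equal, with $\rho\ge1/2$. Let $W^*$ be the infimum of $W$ over all protocols, which may depend on $\rho$. There is an absolute constant $C_1$ such that:

1. If $\epsilon\ge C_1/M$, then $W^*=\Theta(1/\epsilon)$, uniformly in $N$.
2. If $\epsilon\le c_0/(2M)$, then $W^*\ge c_0N/(2M)$. If also $b=K\ge2$, then $W^*=\Theta(1/\epsilon+N/M)$.

*Proof.* We always have $W^*\ge W_c\ge1/(4\epsilon)$. Part 2 then follows from Thm. 2 and Prop. 11. The upper bound in Part 1 is proved in Appendix B. ∎

**Implication for large networks.** Full throughput is possible for every $N$. With a fixed frame, however, delay bounded independently of $N$ requires giving up a fraction of order $1/M$ of the capacity. For $K=0$, Part 2 extends the linear lower bound of [10], at loads close enough to one, to all protocols. At such loads, the linear dependence on $N$ in [9] cannot be improved.

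## VII. Conclusion and Future Work

For collocated Bernoulli queues with error-free sensing and $M\ge2$ patterns, decentralization costs a worst-case delay factor of $1+\Theta((N-M)^+/M^2)$. Exhaustive service, combined with one fixed mixture of polling and contention, attains this order. Memory, knowledge of the rates and queue information in headers cannot improve it.

The sharp constants remain open, as does the optimal delay in the transition range where $1-\rho$ is of order $1/M$. It would also be useful to remove shared randomness from the upper bound, and to allow sensing errors.

## VIII. Appendix

### A. Proof of Lemma 10

Assume $W<\infty$. Fix all coins and all arrivals before slot $t$, and suppose $Q(t-1)=0$. Call a nonempty set of nodes *bad* if slot $t$ has no departure when exactly those nodes receive packets. We show that there are at least $N-M$ bad sets of size one or two.

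Let $U$ be the set of nodes $i$ for which $\{i\}$ is not bad. Let $v(i)$ be the pattern seen when only Node $i$ receives a packet. Call a prefix *double* if exactly two nodes would signal after it when they have no arrival.

Suppose distinct $i,j\in U$ have $v(i)=v(j)=v$, and exactly these two receive packets. Follow the minislots along $v$. Its idle minislots stay idle. A busy one can become idle only if its sole signaller was $j$ under $\{i\}$ and $i$ under $\{j\}$. In that case its prefix is double, with pair $\{i,j\}$. Otherwise the pattern is again $v$, both nodes transmit, and $\{i,j\}$ is bad.

Let $n_v\ge1$ be the number of nodes of $U$ with pattern $v$, and let $e_v$ be the number of double prefixes of $v$. The number of bad pairs is at least
$$\sum_v\Big[\binom{n_v}2-e_v\Big]\ge\sum_v(n_v-1-e_v)\ge|U|-\sum_v2^{e_v}.$$

With a single arrival, the minislot after a double prefix is always busy. Generate a random pattern by choosing "busy" after double prefixes, and choosing $\sigma$ with probability $M(u\sigma)/M(u)$ after every other prefix $u$. By (1), each of the patterns $v$ above has probability at least $2^{e_v}/M$. So $\sum_v2^{e_v}\le M$. Adding the $N-|U|$ bad singletons gives at least $N-M$ bad sets.

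Since $\lambda=1/(2N)$, each such set occurs with probability at least $\lambda^2(1-N\lambda)=1/(8N^2)$. Let $\delta=(N-M)/(8N^2)$ and $w=\langle\mathbf 1\{Q>0\}(1-D)\rangle$. In the long run half the slots have no departure, so $w\ge\delta(1/2-w)$. Hence $w\ge\delta/4$. Lemma 3 with $m=1$ gives $W-W_c\ge4w\ge\delta$. ∎

### B. Proof of the Upper Bound in Thm. 12, Part 1

We adapt the classical method of splitting by arrival time [15]. We use two published facts.

- The binary tree algorithm resolves a collision of $J$ packets in a number of slots with second moment $O(J^2)$ [16].
- A queue with constant interarrival time $T$ and i.i.d. service times $S$ with $\mathbb ES<T$ has mean wait at most $\operatorname{Var}(S)/(2(T-\mathbb ES))$ [17].

We may assume $N>M$ and $C_1\ge2$.

**Tokens.** Let $\lambda'=-\ln(1-\lambda)$. Replace each packet by a Poisson$(\lambda')$ number of *tokens*, conditioned to be positive. One token is the packet and the others are dummies. Give the tokens independent uniform time stamps within their arrival slot. The stamps form a Poisson process of rate
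$$\rho'=N\lambda'\le\rho+1/N\le1-\epsilon/2 .$$
A node bids the lowest level among its tokens. If it has to send two tokens at once, it sends a dummy whose header declares a collision.

**Serving a batch.** The tokens from each block of $T\le M$ slots form a batch, and completed batches are served in order. Rescale the stamps of a batch to a unit-rate process on $[0,\rho'T]$. Start a pointer at $x=0$, and let
$$u_l=2\ln\frac{M+1}{M+1-l},\qquad0\le l\le M .$$
In a *round*, tokens in $(x+u_l,\,x+u_{l+1}]$ bid level $l$. If nobody bids, $x$ advances by $u_M\ge1$. Otherwise the tokens at the lowest level $l$ are served, using the tree algorithm if they collide, and $x$ advances by $u_{l+1}$. The batch ends when $x\ge\rho'T$.

For the analysis, extend the Poisson process beyond $\rho'T$. Then the rounds are i.i.d., and their number $R$ is a stopping time. Let $V$ be $1$ for an idle round, $0$ for a round with one token, and the duration of the round otherwise. For $j=M-l$, all levels below $l$ are empty with probability $((j+1)/(M+1))^2$, and the interval of level $l$ has length at most $2/j$. Therefore
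$$\mathbb EV\le\mathbb EV^2\le\frac1{(M+1)^2}+C\sum_{j=1}^M\Big(\frac{j+1}{M+1}\Big)^2\frac1{j^2}\le\frac CM .$$

Let $J$ be the batch size and $S$ its true service time. The extension affects only the last round, and adding tokens cannot shorten the tree algorithm. So
$$0\le S-J\le1+\sum_{k\le R}V_k,\qquad R\le J+T+1 .$$
By Wald's second identity and $T\le M$,
$$\mathbb E\Big(\sum_{k\le R}V_k\Big)^2\le2\,\mathbb ER\;\mathbb EV^2+2(\mathbb EV)^2\,\mathbb ER^2=O(1).$$
Thus $\mathbb E(S-J)^2\le\alpha^2$ for an absolute constant $\alpha\ge1$.

**Delay.** Take $T=\lceil4\alpha/\epsilon\rceil$, which is at most $M$ if $C_1=8\alpha$. Then $\mathbb ES\le(1-\epsilon/4)T$ and $\operatorname{Var}(S)\le2T+2\alpha^2$. The mean wait of a batch is therefore $O(1/\epsilon)$. At any time, the backlog is at most the wait plus the service time of the last completed batch, plus the arrivals in the current block. Its mean is $O(1/\epsilon)$, and since $\rho\ge1/2$, so is $W$. ∎

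## References

[1] A. Mohan, A. Chattopadhyay, S. V. Vatsa and A. Kumar, "A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing," arXiv:2105.11213, 2021.

[2] I. Rhee, A. Warrier, M. Aia, J. Min and M. L. Sichitiu, "Z-MAC: A hybrid MAC for wireless sensor networks," *IEEE/ACM Trans. Netw.*, vol. 16, 2008.

[3] L. Kleinrock and M. O. Scholl, "Packet switching in radio channels: New conflict-free multiple access schemes," *IEEE Trans. Commun.*, vol. 28, 1980.

[4] A. K. Mok and S. A. Ward, "Distributed broadcast channel access," *Computer Networks*, vol. 3, 1979.

[5] Y. C. Tay, K. Jamieson and H. Balakrishnan, "Collision-minimizing CSMA and its applications to wireless sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 22, 2004.

[6] J. Galtier, "Tournament MAC with constant size congestion window for WLAN," arXiv:0712.1803, 2007.

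[7] W. Xu and G. Campbell, "A distributed queueing random access protocol for a broadcast channel," in *Proc. ACM SIGCOMM*, 1993.

[8] L. A. Goldberg, P. D. MacKenzie, M. Paterson and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, 2000.

[9] Y. Ouyang and D. Teneketzis, "A common information-based multiple access protocol achieving full throughput and linear delay," arXiv:1506.08417, 2015.

[10] P. Raghavan and E. Upfal, "Stochastic contention resolution with short delays," *SIAM J. Comput.*, vol. 28, 1998.

[11] N. Pippenger, "Bounds on the performance of protocols for a multiple-access broadcast channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[12] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[13] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, 1987.

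[14] J. F. Hayes, "An adaptive technique for local distribution," *IEEE Trans. Commun.*, vol. 26, 1978.

[15] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[16] J. L. Massey, "Collision-resolution algorithms and random-access communications," in *Multi-User Communication Systems*, G. Longo, Ed., Springer, 1981.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
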